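# Doubly-Efficient Zero-Knowledge Proofs for Distribution Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

An untrusted prover can convince a verifier holding $\widetilde O(\sqrt N)$ samples that a distribution over $[N]$ has a given label-invariant property [Herman and Rothblum, FOCS 2023]. In doing so, it discloses the distribution's histogram and the probabilities of many elements. Does it have to disclose anything?

Our main result is an unconditional 2-message proof system for every label-invariant property in which the prover sends *a single bit, which the verifier already knows*. The proof system is therefore honest-verifier statistical zero-knowledge. At constant accuracy, the verifier draws $N^{1/2+o(1)}$ samples. If the property can be decided from a histogram by a small branching program, the verifier runs in time $\widetilde O(\sqrt N)$ and the prover in time $\widetilde O(N)$. These running times also hold for entropy, support size and distance from uniformity.

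We prove two tight limits. First, statistical zero-knowledge proofs for the distance from uniformity take $N^{1/2+o(1)}$ samples at accuracy $\omega(1/\log N)$, but require $N^{1-o(1)}$ samples at accuracy $o(1/\log N)$. Second, zero knowledge against cheating verifiers requires $\Omega(N^{2/3})$ samples. Assuming one-way functions, that many suffice for computational zero knowledge for every efficiently decidable property. In particular, there is no sample-preserving transformation from honest-verifier to general zero knowledge, which answers a question of Canonne, Polgar, Singh, Thyagarajan and Yang.

## 1 Introduction

A data holder claims that a distribution $D$ over $[N]$ has high entropy, or large support, or is close to uniform. A client who can only sample from $D$ needs $\Theta(N/\log N)$ samples to check such a claim alone [VV11]. Interactive proofs for distribution properties [CG18] reduce this cost. Herman and Rothblum showed that $\widetilde O(\sqrt N)$ samples suffice to verify any *label-invariant* property, meaning one that is preserved by permutations of the domain [HR22]. They then showed how to generate such proofs in quasi-linear time [HR23].

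These proofs give away much more than the claim. In [HR23], the verifier obtains the approximate probabilities of about $\sqrt N$ elements, and from them the whole histogram of $D$. A client who asked about the entropy leaves with the answer to every label-invariant question.

Canonne et al. [CPS⁺26] identified this leakage as a central limitation of known protocols. They defined zero knowledge for this setting: the verifier's view should be simulatable from about as many samples as the verifier draws. They achieved it, against honest verifiers, for claims such as being *far* from uniform. Claims such as being *close* to uniform, or having a given entropy, were not covered. We ask:

*Can a prover establish a property of a distribution efficiently, while revealing nothing else? How many samples does this take?*

### 1.1 This Work: One-Bit Zero-Knowledge Proofs

We show that all label-invariant properties have such proofs, with no cryptographic assumption. Distances are in total variation.

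**Theorem 1.1** (Main result: one-bit zero-knowledge proofs). *Every label-invariant property $\mathcal P$ has a 2-message interactive proof as follows. Both parties receive $N$, thresholds $\varepsilon_c<\varepsilon_f$, a security parameter $\kappa$, and sample access to $D$. Write $\rho=\varepsilon_f-\varepsilon_c$ and $\Gamma=2^{O(1/\rho)}\cdot\mathsf{poly}(\kappa,\log N)$.*

- *Completeness: if $D$ is $\varepsilon_c$-close to $\mathcal P$, the verifier accepts with probability at least $1-2^{-\kappa}$. The honest prover draws $N\Gamma$ samples.*
- *Soundness: if $D$ is $\varepsilon_f$-far from $\mathcal P$, no prover, even an unbounded one that knows $D$, is accepted with probability above $1/2+2^{-\kappa}$.*
- *Zero knowledge: the prover's message is one bit. In the completeness case, the verifier's view can be simulated within statistical distance $2^{-\kappa}$ from its own samples and coins.*
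- *Sample complexity: the verifier's sample complexity and message length are at most $\sqrt N\,\Gamma\cdot 2^{\widetilde O(\sqrt{(\log N)/\rho})}$. For constant $\rho$ and $\kappa=\mathsf{polylog}(N)$, this is $N^{1/2+o(1)}$.*
- *Double efficiency: if $\mathcal P$ has an efficient decision rule, the verifier's samples, message length and runtime are at most $\sqrt N\,\Gamma$, and the prover's runtime is at most $N\Gamma$.*

Running $\ell$ copies in parallel gives an $\ell$-bit answer and soundness error $2^{-\ell}+\ell2^{-\kappa}$. The exponent $1/2$ is optimal even without zero knowledge [CG18].

**Efficient decision rules.** The last item assumes that the property can be decided from an approximate histogram by a branching program of size $\mathsf{poly}(\log N,1/\rho)$ (Definition 6.3). This is stronger than the polynomial-time checking assumption of [HR23]. We do not need their second procedure, which finds a nearby distribution in the property.

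**Corollary 1.2** (Applications). *The following claims have doubly-efficient one-bit proofs as in Theorem 1.1.*

- *The distance of $D$ from uniform lies in a given interval, up to error $\rho$.*
- *The support size lies in a given interval, up to error $\rho N$, assuming that nonzero probabilities are at least $1/N$.*
- *The entropy lies in a given interval, up to error $\rho$. Here $\Gamma=\mathsf{poly}(1/\rho,\kappa,\log N)$.*

**On the dependence on the accuracy.** Without zero knowledge, the cost is polynomial in $1/\rho$ [HR23]. With statistical zero knowledge, the factor $2^{O(1/\rho)}$ cannot be replaced by $2^{o(1/\rho)}$. Throughout, $s$ is the verifier's sample complexity and $k$ is the simulator's.

**Theorem 1.3** (Accuracy threshold). *Let $\rho=o(1/\log N)$. There are thresholds with $\varepsilon_f-\varepsilon_c\ge\rho$ for which every honest-verifier statistical zero-knowledge proof of closeness to uniform, with a $\mathsf{poly}(N)$-time verifier and any number of rounds, has $s+k\ge N^{1-o(1)}$.*

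**Cheating verifiers.** A verifier that deviates from our protocol still receives only one bit. At $\widetilde O(\sqrt N)$ samples, some leakage to such a verifier is unavoidable, even with cryptography.

**Theorem 1.4** (Zero knowledge against cheating verifiers).

1. *Consider distinguishing distributions that are $0.1$-close to uniform from those that are $0.4$-far. Every proof or argument for this problem that is computational zero-knowledge against cheating verifiers, with $k\le N$, satisfies $s^2(s+k)=\Omega(N^2)$.*
2. *Assume one-way functions secure against polynomial-size circuits. Let $N^{2/3}\le m\le N$ and $\rho\ge1/\mathsf{poly}(N)$. Every efficiently decidable property, label-invariant or not, has a statistically sound proof that is computational zero-knowledge against cheating verifiers, with $s=O(N/(\rho^2\sqrt m))$ and $k=O(m+s)$. All parties run in time $\mathsf{poly}(N)$.*

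Thus, at constant accuracy and with $k=O(s)$, the sample complexity is $\Theta(N^{2/3})$. For ordinary languages, honest-verifier and general statistical zero knowledge coincide [GSV98]. Open Problem 2 of [CPS⁺26] asks whether an analogous transformation exists for distributions. Theorems 1.1 and 1.4 rule out one that preserves sample complexity, and Corollary 8.1 rules out even a polynomial overhead.

The protocol in Item 2 is only computational zero-knowledge. We leave open whether statistical soundness and statistical zero knowledge against cheating verifiers can hold together with $N^{2/3}$ samples.

### 1.2 Further Related Work

Other work on verifying distributions treats general properties [HR24], computational soundness [HR25], public coins [Her24], farness [GHR25] and communication complexity [Her26]. Our saving is in the prover's message; the verifier's message remains long. Du et al. [DDTZ26] protect the *verifier's* sample using differential privacy. Zero-knowledge proofs of proximity for strings were introduced in [BRV18].

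**Sources of our techniques.** Proofs with a predictable answer go back to graph non-isomorphism [GMW91] and polarization [SV03]. Berman et al. [BDRV19] polarize triangular discrimination, a relative of the estimation error that we use. We also need an efficient decoder, and obtain it through wiretap coding [Wyn75] with polar codes (cf. [MV11]). Approximating total variation by a signed combination of smooth divergences with exponentially large coefficients appears in [HL26, Appendix A]. Claim 6.1 is in the same spirit.

Theorem 1.3 combines the simulation-based prover of [For87, AH91] with moment matching [CL11]. The lower bound in Theorem 1.4 uses auxiliary inputs as in [GO94], together with hard instances for closeness testing [BFR⁺13, BV15, DK16]. The upper bound follows the commit-then-test approach of [HR25].

## 2 Technical Overview

### 2.1 The Protocol Behind Theorem 1.1

The verifier uses its samples to *lock* a random bit. If $D$ has the property, anyone who knows $D$ approximately can recover the bit. If $D$ is far from the property, the bit is statistically hidden even from someone who knows $D$ exactly.

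**Two counting puzzles.** The verifier mixes some real samples with decoys and asks *how many* of the points are real. Suppose $x$ appears as a real point with small probability $\beta_x$, and as a decoy with small probability $\alpha_x$. The least possible mean squared error of an answer is then about $\sum_x\alpha_x\beta_x/(\alpha_x+\beta_x)$.

Take $\beta_x=D(x)$. Uniform decoys, with $\alpha_x=\theta$, give error

$$F=\sum_x D(x)\frac{\theta}{D(x)+\theta}.$$

Now take as decoys the *collisions* between two samples of size $\theta^{-1/2}$, so that $\alpha_x\approx D(x)^2/\theta$. The error becomes

$$\sum_x D(x)\frac{D(x)}{D(x)+\theta}=1-F.$$

Doing well on the first puzzle shows that $F$ is small. Doing well on the second shows that $F$ is large. Only values $\theta\gtrsim1/N$ matter, so about $\sqrt N$ samples suffice.

**From puzzles to locks.** The prover's estimates would leak information, so it never sends them. Instead, the verifier masks each symbol of a codeword with a randomly signed sum of puzzle answers. Subtracting one's estimates leaves nearly Gaussian noise, whose variance is the mean squared error. We use a code whose rate is just below capacity at a chosen threshold variance. Below the threshold, the prover can decode. Slightly above it, a random parity of the encoded message is hidden.

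**From locks to properties.** As a function of $\ln\theta$, the quantity $F$ is a blurred cumulative histogram of $D$. A signed combination of its values removes the blur, and the two puzzles supply the two signs. We thus get a lock for every upper or lower bound on an entry of the histogram. The verifier secret-shares its bit, and locks the shares so that the prover can open only those indexed by the true histogram. These determine the bit only when that histogram is acceptable.

### 2.2 Comparison with the [HR23] Protocol

The protocol of [HR23] also uses uniform decoys and collisions. There, the prover announces a probability for each point. One test bounds the average reciprocal probability among the points with a given announcement, and a collision test checks their average probability. Jensen's inequality then forces the announcements to be nearly correct.

Both tests require the verifier to see the announcements. We use the collisions as a second kind of *decoy*, which makes announcements unnecessary. This also replaces the closure of statistical zero knowledge under complement, which does not preserve sample complexity in this model [CPS⁺26].

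### 2.3 Organization of the Paper

Section 3 gives definitions and cited tools. Sections 4 and 5 construct the locks. Section 6 proves Theorem 1.1 and Corollary 1.2. Sections 7 and 8 prove Theorems 1.3 and 1.4.

## 3 Preliminaries

We write $\Delta$ for total variation distance, $U$ for the uniform distribution over $[N]$, and $\mathsf H$ for entropy in nats. The *relabeling distance* $\Delta_{RL}(D,Q)$ is the least distance between $D$ and a permutation of $Q$. A table $\widehat D$ is *$\eta$-accurate* for $D$ if $|\widehat D(x)-D(x)|\le\eta D(x)$ for all $x$.

We describe algorithms using exact real arithmetic, Gaussian and Poisson variables, and integrals of explicit functions. Inverse-polynomial precision in the relevant parameters suffices throughout.

### 3.1 Zero Knowledge and Locks

A distribution is a YES instance if it is $\varepsilon_c$-close to the property, and a NO instance if it is $\varepsilon_f$-far. Unless stated otherwise, completeness and soundness errors are $1/3$. The verifier's *view* consists of its samples, its coins and the messages it receives.

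**Definition 3.1** (Zero knowledge). A proof is *honest-verifier statistical zero-knowledge* [CPS⁺26] if a simulator drawing $k$ samples from any YES instance reproduces the verifier's view within distance $N^{-\omega(1)}$.

It is *computational zero-knowledge against cheating verifiers* if every polynomial-time $V^*$ has a $k$-sample simulator with the following guarantee. For every YES instance and every auxiliary input $z$, given to both $V^*$ and the simulator, the simulated and real views are indistinguishable by $\mathsf{poly}(N)$-size circuits. Any samples held by $V^*$ are regarded as part of $z$.

**Definition 3.2** (Lock). A *lock with accuracy $\eta$* is a pair of randomized algorithms. $\mathsf{Lock}^D(b)$ receives a bit, samples from $D$, and outputs a string. $\mathsf{Open}$ receives this string and access to a table $\widehat D$. The lock is:

- *$\varepsilon$-open at $D$* if $\mathsf{Open}$ returns $b$ with probability at least $1-\varepsilon$, for both values of $b$ and every $\eta$-accurate $\widehat D$;
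- *$\varepsilon$-sealed at $D$* if $\Delta(\mathsf{Lock}^D(0),\mathsf{Lock}^D(1))\le\varepsilon$.

### 3.2 Gaussian Channels

Let $W_\tau$ be the channel that adds $\mathcal N(0,\tau)$ noise to an input in $\{\pm1\}$, and let $\mathrm{cap}(\tau)$ be its capacity in bits. This function has a continuous and strictly negative derivative [GSV05].

**Theorem 3.3** (Polar codes [Ari09, TV13, HAU14, GX15]). *There is a polynomial $n_0$ such that, for every $g>0$ and every power of two $n\ge n_0(1/g)$, there is a code $\{0,1\}^\ell\to\{\pm1\}^n$ with $\ell\ge(\mathrm{cap}(2)-g)n$. It can be constructed, encoded and decoded in time $\mathsf{poly}(n)$, and its block error probability over $W_2$ is at most $1/n$.*

**Claim 3.4** (Lindeberg). *Let $Y_1,\dots,Y_m$ be independent with mean zero, and let $G\sim\mathcal N(0,\tau)$ be independent of them, with $\tau\ge1$. Then $G+\sum Y_i$ is within distance $O(\sum\mathbb E|Y_i|^3)$ of $\mathcal N(0,\tau+\sum\mathbb EY_i^2)$.*

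*Proof.* For every event $E$, the function $t\mapsto\Pr[t+G\in E]$ has third derivative $O(1)$. Replace the $Y_i$, one at a time, by centered Gaussians of equal variance. By Taylor's theorem, the $i$th replacement changes the probability by $O(\mathbb E|Y_i|^3)$. □

We also use $\Delta(\mathcal N(0,\tau),\mathcal N(0,\tau'))=O(|\tau-\tau'|)$ for $\tau,\tau'\ge1$.

### 3.3 Secret Sharing

A *sharing scheme* for $h:\Sigma^n\to\{0,1\}$ maps a bit $b$ to random strings $(\mathrm{sh}_{i,a})_{i\in[n],a\in\Sigma}$. For each $y\in\Sigma^n$, the strings $(\mathrm{sh}_{i,y_i})_i$ together with $y$ determine $b$ if $h(y)=1$. If $h(y)=0$, their distribution does not depend on $b$. The *size* of the scheme is the total length of all the strings.

**Theorem 3.5** ([LVW18]). *Every $h:\{0,1\}^n\to\{0,1\}$ has a sharing scheme of size $2^{O(\sqrt n\log n)}$.*

**Claim 3.6** (Folklore). *A function computed by a deterministic branching program has a sharing scheme whose size and runtime are polynomial in the program's size.*

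*Proof.* Assign random bits to the nodes, subject to the bits of the start and accept nodes having XOR $b$. For every edge taken when $y_i=a$, put the XOR of its endpoints' bits in $\mathrm{sh}_{i,a}$. An accepting path reveals $b$. On a rejected input, the selected edges leave the start and accept nodes in different components. Flipping all bits in the accept node's component flips $b$ and preserves the selected shares. □

Both results extend to larger alphabets by encoding symbols in binary and concatenating the corresponding shares. This multiplies the size by at most $|\Sigma|$.

## 4 From Estimation Error to a Hidden Bit

For a random pair $(Z,S)$ with $S$ real, let $\mathrm{mmse}=\mathbb E[\mathrm{Var}(S\mid Z)]$. We call the pair a *puzzle* if $\mathbb ES^4\le15$ and $\mathrm{mmse}\le1$. An *estimator* is a function $f$ with $\mathbb Ef(Z)^4\le20$.

**Lemma 4.1.** *For $v\in\mathbb R$ and $\gamma,\varepsilon\in(0,1)$, there are an integer $t=\mathsf{poly}(1/\gamma,1/\varepsilon)$ and $\mathsf{poly}(t)$-time algorithms $\mathsf{Enc},\mathsf{Dec}$ as follows. Let $(Z_i,S_i)_{i\le t}$ be independent copies of any puzzle, and let $E_b=\mathsf{Enc}(b;S_1,\dots,S_t)$.*

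- ***Completeness.*** *If an estimator satisfies $\mathbb E(S-f(Z))^2\le v$, then $\mathsf{Dec}(E_b,f(Z_1),\dots,f(Z_t))=b$ with probability at least $1-\varepsilon$.*
- ***Soundness.*** *If $\mathrm{mmse}\ge v+\gamma$, the distributions of $(E_b,Z_1,\dots,Z_t)$ for $b=0$ and $b=1$ are $\varepsilon$-close.*

The algorithms do not depend on the puzzle's distribution. This is essential, because the verifier does not know $D$.

If $v<0$, the encoder outputs nothing, and if $v>1$, it outputs $b$. So assume $v\in[0,1]$. Choose $g=\Omega(\gamma)$ with $\mathrm{cap}(2+\gamma)\le\mathrm{cap}(2)-4g$, and take the code of Theorem 3.3. We use $t=(n+1)m$ puzzles, indexed by $0\le j\le n$ and $1\le i\le m$.

> **Algorithm 4.1.1: Hiding a Bit**
>
> $\mathsf{Enc}$: Choose uniform $e,r\in\{0,1\}^\ell$ and uniform signs $\chi_{ji}$. Let $c$ be the codeword of $e$. For $j\in[n]$, set
> $$y_j=c_j+\frac1{\sqrt m}\sum_i\chi_{ji}S_{ji}+\mathcal N(0,2-v).$$
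> Output $y$, the signs, $r$, the bit $\langle r,e\rangle\oplus b$, and $S_{01},\dots,S_{0m}$.
>
> $\mathsf{Dec}$: Set $\widehat v=\min\{v,\frac1m\sum_i(S_{0i}-f(Z_{0i}))^2\}$ and
> $$y'_j=y_j-\frac1{\sqrt m}\sum_i\chi_{ji}f(Z_{ji})+\mathcal N(0,v-\widehat v).$$
> Decode $e$ from $y'$, and unmask $b$.

### 4.1 Completeness of Algorithm 4.1.1

Let $v'=\mathbb E(S-f(Z))^2\le v$. The fourth-moment bounds give $\mathbb E|\widehat v-v'|=O(m^{-1/2})$. For $j\ge1$, the terms $\chi_{ji}(S_{ji}-f(Z_{ji}))$ are independent and centered, with variance $v'$ and bounded third moment.

Condition on $e$ and $\widehat v$. The noises $y'_j-c_j$ are independent, and by Claim 3.4 each is $O(m^{-1/2})$-close to $\mathcal N(0,2+v'-\widehat v)$. Averaging over $\widehat v$, the vector $y'$ is $O(n/\sqrt m)$-close to the output of $W_2$ on $c$. Decoding therefore fails with probability at most $1/n+O(n/\sqrt m)$.

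### 4.2 Soundness of Algorithm 4.1.1

The puzzles with $j=0$ are independent of everything else. Condition on the signs and on all the $Z_{ji}$. The $S_{ji}$ remain independent. Subtract $m^{-1/2}\sum_i\chi_{ji}\mathbb E[S_{ji}\mid Z_{ji}]$ from $y_j$, which is an invertible change to the view.

By Claim 3.4, the remaining noise in coordinate $j$ is, on average, $O(m^{-1/2})$-close to $\mathcal N(0,2-v+V_j)$, where $V_j=\frac1m\sum_i\mathrm{Var}(S_{ji}\mid Z_{ji})$. Also, $\mathbb E|V_j-\mathrm{mmse}|=O(m^{-1/2})$. At a cost of $O(n/\sqrt m)$, we may thus assume that $y$ is the output of $W_\tau$ on $c$, for

$$\tau=2-v+\mathrm{mmse}\in[2+\gamma,3],$$

independently of the signs and the $Z_{ji}$.

It remains to show that $\langle r,e\rangle$ is hidden. Let $P(e,y)$ be the joint density of $e$ and $y$. Let $q(y)$ be the output density of the channel on a uniform input from $\{\pm1\}^n$. For each $e$, by the symmetry of the channel, $\log_2(P(y\mid e)/q(y))$ is a sum of $n$ independent terms with mean $\mathrm{cap}(\tau)\le\mathrm{cap}(2)-4g$ and variance $O(1)$. It exceeds $n(\mathrm{cap}(2)-2g)$ with probability $O(1/(ng^2))$.

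Let $p(e,y)$ be $P(e,y)$ with this event removed. Since $\ell\ge n(\mathrm{cap}(2)-g)$, we have $p(e,y)\le2^{-gn}q(y)$. By Parseval's identity and Cauchy–Schwarz, the distance between the cases $b=0$ and $b=1$ is

$$\begin{aligned}
\mathbb E_r\int\Big|\sum_e(-1)^{\langle r,e\rangle}P(e,y)\Big|\,dy
&\le O\Big(\frac1{ng^2}\Big)+\int\Big(\sum_ep(e,y)^2\Big)^{1/2}dy\\
&\le O\Big(\frac1{ng^2}\Big)+\int\sqrt{2^{-gn}q(y)P(y)}\,dy\\
&\le O\Big(\frac1{ng^2}\Big)+2^{-gn/2}.
\end{aligned}$$

Choosing $n=\mathsf{poly}(1/\gamma,1/\varepsilon)$ and then $m=O(n^2/\varepsilon^2)$ sufficiently large proves Lemma 4.1. □

## 5 The Counting Lock

For a distribution $D$ of full support and an integrable $w:\mathbb R\to\mathbb R$, define

$$F_D(u)=\sum_xD(x)\frac{e^u}{D(x)+e^u},\qquad\Phi_w(D)=\int w(u)F_D(u)\,du.$$

**Proposition 5.1.** *Let $\|w\|_1\le B$ with $B\ge1$, let $a\in\mathbb R$, and let $\gamma,\varepsilon\in(0,1)$. There is a lock with accuracy $\eta=\gamma/(100B)$ such that, for every $D$ of full support:*

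- ***Completeness.*** *If $\Phi_w(D)\le a$, the lock is $\varepsilon$-open at $D$.*
- ***Soundness.*** *If $\Phi_w(D)\ge a+\gamma$, the lock is $\varepsilon$-sealed at $D$.*

*Its sample complexity and output length are $\sqrt N\cdot\mathsf{poly}(1/\eta,1/\varepsilon,\log N)$. For the explicit functions $w$ of Section 6, so is the runtime of both algorithms.*

Replacing $(w,a)$ by $(-w,-a)$ gives a lock for the opposite inequality.

By rescaling, assume that $\|w\|_1=1$ and that the gap is at least $100\eta$. Set

$$\theta_0=\frac{\eta^2}N,\qquad\theta_1=\frac\eta{\sqrt N},\qquad p_0=\frac{\eta^2}{\sqrt N},\qquad K=[\ln\theta_0,\ln\theta_1].$$

> **Algorithm 5.1.1: The Counting Lock**
>
> 1. Let $\widetilde D$ be the empirical distribution of $O(\log(N/\varepsilon)/(\eta^2p_0))$ samples. Let $\mathcal H=\{x:\widetilde D(x)\ge p_0/2\}$ and $\mathcal L=[N]\setminus\mathcal H$.
> 2. Generate independent puzzles as follows. Draw $u$ with density $|w|$, and put $\theta=e^u$. If $u\notin K$, set $Z=\bot$ and $S=0$. Otherwise:
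>    - (a) Let $R$ be the set of elements of $\mathcal L$ that appear in a sample of size $\mathrm{Poi}(1)$.
>    - (b) If $w(u)>0$, put each $x\in\mathcal L$ in a set $A$ independently with probability $\theta$.
>    - (c) If $w(u)<0$, draw two independent samples, each of size $\mathrm{Poi}(\theta^{-1/2})$. Let $A$ be the set of elements of $\mathcal L$ that appear in both.
>    - (d) Let $Z$ consist of $u$ and the sorted multiset union of $A$ and $R$. Let $S=|R|$.
> 3. Apply Lemma 4.1 with gap $\eta$, error $\varepsilon/4$, and the threshold $v$ defined in Section 5.2. Output $v$, the encoding of $b$, and all the $Z$'s.

By the Chernoff bound, except with probability $\varepsilon/4$, every $x\in\mathcal L$ has $D(x)\le p_0$ and every $x\in\mathcal H$ has $|\widetilde D(x)-D(x)|\le\eta D(x)$. Fix such an outcome of Step 1.

Let $F^{\mathcal H}$ and $F^{\mathcal L}$ be the contributions of $\mathcal H$ and $\mathcal L$ to $F_D$. Define

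$$G^{\mathcal L}(u)=\sum_{x\in\mathcal L}\frac{D(x)^2}{D(x)+e^u}=D(\mathcal L)-F^{\mathcal L}(u).$$

### 5.1 Analysis of the Puzzles

Given $u$, the variable $S$ is a sum of independent indicators with total mean at most 1. Hence $\mathbb ES^2\le2$, $\mathbb ES^4\le15$ and $\mathrm{mmse}\le1$, so $(Z,S)$ is a puzzle.

**Claim 5.2.** *Conditioned on $u\in K$, the mmse is within $2\eta$ of $F^{\mathcal L}(u)$ if $w(u)>0$, and within $2\eta$ of $G^{\mathcal L}(u)$ if $w(u)<0$. Every $\eta$-accurate $\widehat D$ yields an efficiently computable estimator with mean squared error at most $\mathrm{mmse}+\eta$.*

*Proof.* By Poissonization, all the events $x\in A$ and $x\in R$ are independent. Call their probabilities $\alpha_x$ and $\beta_x$. Then $\beta_x=1-e^{-D(x)}$, and $\alpha_x$ is $\theta$ in case (b) and $(1-e^{-D(x)/\sqrt\theta})^2$ in case (c).

Let $\alpha'_x=\alpha_x(1-\beta_x)$ and $\beta'_x=\beta_x(1-\alpha_x)$. An element appears exactly once in $Z$ with probability $\alpha'_x+\beta'_x$. Given $Z$, only such elements are ambiguous. Each belongs to $R$ independently with probability $r_x=\beta'_x/(\alpha'_x+\beta'_x)$. Therefore

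$$\mathrm{mmse}=\sum_{x\in\mathcal L}(\alpha'_x+\beta'_x)\,r_x(1-r_x)=\sum_{x\in\mathcal L}\frac{\alpha'_x\beta'_x}{\alpha'_x+\beta'_x}.$$

Put $\beta_x^*=D(x)$. Put $\alpha_x^*=\theta$ in case (b) and $\alpha_x^*=D(x)^2/\theta$ in case (c). Each of $\theta$, $D(x)$ and $D(x)/\sqrt\theta$ is at most $\eta$, so both $\alpha'_x/\alpha^*_x$ and $\beta'_x/\beta^*_x$ lie in $[1-2\eta,1]$.

The function $\alpha\beta/(\alpha+\beta)$ is increasing in each argument and homogeneous of degree one. Hence the mmse is within a factor $1-2\eta$ of $\sum_x\alpha_x^*\beta_x^*/(\alpha_x^*+\beta_x^*)$. This sum equals $F^{\mathcal L}(u)$ in case (b) and $G^{\mathcal L}(u)$ in case (c), and it is at most 1.

The estimator $f$ counts the elements that appear twice, and adds $\widehat r_x$ for each element that appears once. Here $\widehat r_x=\widehat D(x)/(\widehat D(x)+\theta)$ in case (b), and $\widehat r_x=\theta/(\widehat D(x)+\theta)$ in case (c). We set $f(\bot)=0$.

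The bounds above give $|\widehat r_x-r_x|\le4\eta r_x$. Thus $|f(Z)-\mathbb E[S\mid Z]|\le4\eta\,\mathbb E[S\mid Z]$. It follows that $\mathbb Ef(Z)^4\le20$, and that the excess mean squared error is at most $16\eta^2\,\mathbb ES^2\le\eta$. □

### 5.2 Proof of Proposition 5.1

Write $w_-=\max\{-w,0\}$. Averaging Claim 5.2 over $u$ gives

$$\Big|\mathrm{mmse}-\int_KwF^{\mathcal L}-D(\mathcal L)\int_Kw_-\Big|\le2\eta.$$

For $u<\ln\theta_0$, we have $F^{\mathcal L}(u)\le N\theta_0\le\eta$. For $u>\ln\theta_1$, we have $G^{\mathcal L}(u)\le p_0/\theta_1=\eta$. Hence $|\Phi_w(D)-\mathrm{mmse}-c|\le3\eta$, where

$$c=\int wF^{\mathcal H}+D(\mathcal L)\Big(\int_{u>\ln\theta_1}w-\int_Kw_-\Big).$$

The number $c$ depends on $D$ only through the probabilities of elements of $\mathcal H$. Substituting $\widetilde D$ for $D$ changes $F^{\mathcal H}(u)$ and $D(\mathcal L)=1-D(\mathcal H)$ by at most $\eta$ each. Allowing for numerical error, the algorithm can compute $\widetilde c$ with $|\widetilde c-c|\le3\eta$. It sets

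$$v=a-\widetilde c+7\eta.$$

**Completeness.** If $\Phi_w(D)\le a$, then $\mathrm{mmse}\le v-\eta$. The estimator of Claim 5.2 has error at most $v$, so $\mathsf{Dec}$ recovers $b$.

**Soundness.** If $\Phi_w(D)\ge a+100\eta$, then $\mathrm{mmse}\ge v+87\eta$, so Lemma 4.1 hides $b$.

**Complexity.** Step 1 draws $O(\sqrt N\log(N/\varepsilon)/\eta^4)$ samples. In expectation, each puzzle uses $O(\sqrt N/\eta)$ samples and at most $N\theta_1\le\sqrt N$ uniform decoys. The decoys can be generated by skipping geometrically many elements at a time. For worst-case bounds, abort if the cost exceeds $4/\varepsilon$ times the bound on its expectation. The total error is at most $\varepsilon$ in both cases. □

## 6 Full Protocol

Set $\sigma=\rho/10$ and $D^\circ=(1-\sigma)D+\sigma U$. Both parties can sample from $D^\circ$, and all locks are applied to $D^\circ$. Every probability under $D^\circ$ is at least $\sigma/N$. Hence $O(N(\kappa+\log N)/(\sigma\eta^2))$ samples give an $\eta$-accurate table for $D^\circ$, except with probability $2^{-\kappa-1}$.

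Let $X_D=\ln D^\circ(x)$ for $x\sim D^\circ$. This variable takes values in $I=[\ln(\sigma/N),0]$, and its distribution is the histogram of $D^\circ$.

### 6.1 Recovering the Histogram

Let $\Lambda=1/\sigma$. Let $J$ be an independent random variable with the Jackson density

$$\psi(t)=\frac{3\Lambda}{2\pi}\Big(\frac{\sin\Lambda t}{\Lambda t}\Big)^4.$$

Bounding the last factor by $\min\{1,(\Lambda t)^{-4}\}$ gives $\mathbb E|J|\le\sigma$. Define $C_D(t)=\Pr[X_D+J\le t]$.

**Claim 6.1.** *There is an explicit real function $w$ with $\|w\|_1\le B:=2e^{4\pi\Lambda}$ such that $C_D(t)=\int w(t-u)F_{D^\circ}(u)\,du$ for all $D$ and $t$.*

*Proof.* We have $F_{D^\circ}(u)=\mathbb E[1/(1+e^{X_D-u})]=\Pr[X_D+\zeta\le u]$, where $\zeta$ is an independent standard logistic variable. So it suffices to find $w$ whose convolution with the logistic density is $\psi$.

The function $\psi$ is entire. Define

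$$w(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(t+iy)\,dy,$$

which is real by conjugate symmetry. Both $|\sin z|$ and $|\sin z/z|$ are at most $e^{|\mathrm{Im}\,z|}$. Thus, for $|y|\le\pi$,

$$|\psi(t+iy)|\le\frac{3\Lambda}{2\pi}e^{4\pi\Lambda}\min\{1,(\Lambda t)^{-4}\}.$$

Integrating gives $\|w\|_1\le\frac4\pi e^{4\pi\Lambda}$.

By shifting the contour, $\psi(\cdot+iy)$ has Fourier transform $e^{-y\xi}\widehat\psi(\xi)$. Hence $\widehat w(\xi)=\widehat\psi(\xi)\sinh(\pi\xi)/(\pi\xi)$. The logistic density has Fourier transform $\pi\xi/\sinh(\pi\xi)$, so the convolution is $\psi$. □

Proposition 5.1 now provides locks for both $C_D(t)\le a$ and $C_D(t)\ge a$.

Let $M=\lceil|I|/\sigma\rceil$, and let $t_i=\ln(\sigma/N)+(i-1)\sigma$ for $i\in[M]$. A *profile* is a vector $y\in\{0,\dots,M\}^M$. It represents the step function $\bar y$ that equals $y_i/M$ on $[t_i,t_i+\sigma)$. We say that $y$ *fits* $D$ if

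$$\int_I\big|\bar y(t)-\Pr[X_D\le t]\big|\,dt\le3\sigma.$$

**Claim 6.2.** *(a) If $|y_i/M-C_D(t_i)|\le1/M$ for all $i$, then $y$ fits $D$. (b) No profile fits both a YES instance and a NO instance.*

*Proof.* (a) Since $C_D$ is monotone with values in $[0,1]$, we have $\int_I|\bar y-C_D|\le|I|/M+\sigma\le2\sigma$. Also, $\int|C_D(t)-\Pr[X_D\le t]|\,dt\le\mathbb E|J|\le\sigma$.

(b) We use the relative earthmover bound of [VV11], and include its proof. Suppose $y$ fits both $D$ and $Q$. The distribution functions of $X_D$ and $X_Q$ are then within $6\sigma$ in $L_1$, so there is a coupling with $\mathbb E|X_D-X_Q|\le6\sigma$.

Let $n_D(p)=|\{x:D^\circ(x)>p\}|$ and $\phi_a(p)=\mathbf 1_{p<a}/a$, for $p>0$. Then $n_D=\mathbb E[\phi_{\exp(X_D)}]$. For $a\le a'$, we have $\|\phi_a-\phi_{a'}\|_1=2(1-a/a')\le2\ln(a'/a)$. The $\ell_1$ distance between the sorted probability vectors of $D^\circ$ and $Q^\circ$ equals $\|n_D-n_Q\|_1$, which is therefore at most $12\sigma$.

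Thus $\Delta_{RL}(D,Q)\le6\sigma+2\sigma<\rho$. By label invariance, YES and NO instances have relabeling distance at least $\rho$. □

**Definition 6.3** (Decision rule). A *decision rule* is a Boolean function $h$ on profiles that equals 1 on those that fit a YES instance, and 0 on those that fit a NO instance. It is *efficient* if a deterministic branching program for it can be constructed in time $\mathsf{poly}(M)$.

By Claim 6.2, every label-invariant property has a decision rule. Fix one, and a sharing scheme for it of size $\ell_h$.

### 6.2 A Lock for the Property

Given $\varepsilon$, set $\gamma=\varepsilon/(4M^2)$ and $\eta=\gamma/(100B)$. The locks below are independent, and each has gap $\gamma$ and error $\varepsilon/(8\ell_h)$.

> **Algorithm 6.2.1: The Property Lock**
>
> 1. Choose a uniform $\omega\in[0,1)$ and output it.
> 2. Share $b$ into strings $\mathrm{sh}_{i,a}$, for $i\in[M]$ and $a\in\{0,\dots,M\}$.
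> 3. Split each bit of $\mathrm{sh}_{i,a}$ at random into two bits whose XOR it is. Output a lock of the first for the condition $C_D(t_i)\ge(a-\omega)/M$. Output a lock of the second for the condition $C_D(t_i)\le(a+1-\omega)/M$.

**Claim 6.4.** *This lock is $\varepsilon$-open when $D$ is a YES instance, and $\varepsilon$-sealed when $D$ is a NO instance.*

*Proof.* Let $y_i^*=\lfloor MC_D(t_i)+\omega\rfloor$. By Claim 6.2, $y^*$ fits $D$. Except with probability $2M^2\gamma=\varepsilon/2$, every number $MC_D(t_i)+\omega$ is more than $M\gamma$ away from the integers. Fix such an $\omega$.

**Completeness.** The opener estimates $C_D(t_i)$ by $\sum_x\widehat D(x)\Pr[\ln\widehat D(x)+J\le t_i]$. Since $\psi\le\Lambda/2$, the error is at most $\eta+\eta\Lambda<\gamma/2$. The opener therefore finds $y^*$. Both conditions on $\mathrm{sh}_{i,y_i^*}$ are true, so it recovers all of these shares except with probability $\varepsilon/4$. They determine $b$, because $h(y^*)=1$.

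**Soundness.** If $a>y_i^*$, the first condition on $\mathrm{sh}_{i,a}$ fails by at least $\gamma$. If $a<y_i^*$, the second does. Replace each of these sealed locks by a lock of 0. For each value of $b$, this changes the output distribution by at most $\varepsilon/8$.

The other lock in each such pair now holds an independent uniform bit. So the output depends on the shares only through $(\mathrm{sh}_{i,y_i^*})_i$. These are independent of $b$, because $h(y^*)=0$. □

### 6.3 Proof of Theorem 1.1

Set $m=16\kappa+1$, and use Algorithm 6.2.1 with $\varepsilon=1/(2m)$.

> **Protocol 6.3.1: One-Bit Zero-Knowledge Proof**
>
> 1. V: choose uniform bits $b_1,\dots,b_\kappa$, and send $m$ independent locks of each.
> 2. P: compute an $\eta$-accurate table for $D^\circ$. Open all the locks, recover each $b_j$ by majority, and send the XOR of the results.
> 3. V: accept if the answer equals $b=b_1\oplus\dots\oplus b_\kappa$.

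**Completeness.** Given an accurate table, the openings fail independently, each with probability at most $1/4$. So the answer is wrong with probability at most $2^{-\kappa-1}+\kappa e^{-m/8}\le2^{-\kappa}$.

**Soundness.** On a NO instance, the $m$ locks of $b_j$ are together $1/2$-sealed. These distances multiply under XOR [SV03], so the whole message is $2^{-\kappa}$-sealed as a lock of $b$. No prover guesses $b$ with probability above $1/2+2^{-\kappa}$.

**Zero knowledge.** The simulator runs the verifier and appends $b$. Its output differs from the real view only when the honest prover errs.

**Complexity.** We have $M=O(\log(N/\rho)/\rho)$ and $1/\eta=2^{O(1/\rho)}\mathsf{poly}(\kappa,\log N)$. This gives the prover's sample bound. The verifier's samples and message length are $\sqrt N\,\Gamma\cdot\mathsf{poly}(\ell_h)$.

A profile has $O(M\log M)$ bits, so Theorem 3.5 gives $\ell_h=2^{\widetilde O(\sqrt M)}$ for every property. For an efficient decision rule, Claim 3.6 gives size and runtime $\mathsf{poly}(M)$. In that case the verifier runs in time $\sqrt N\,\Gamma$, and the prover in time $N\Gamma$. □

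### 6.4 Proof of Corollary 1.2

**Distance from uniform.** Let $\varphi(t)=\max\{0,1-e^{-t}/N\}$, which is 1-Lipschitz. Then

$$\Delta(D^\circ,U)=\mathbb E\varphi(X_D)=\varphi(0)-\int_I\varphi'(t)\Pr[X_D\le t]\,dt.$$

Substituting a profile that fits $D$ approximates $\Delta(D,U)$ within $4\sigma=0.4\rho$. The resulting expression is a weighted sum of the profile's entries. A branching program with an $O(\log M)$-bit accumulator computes it within $0.05\rho$, which gives an efficient decision rule.

**Support size.** Under the promise, $|\mathrm{Supp}(D)|=N(1-\Delta(D,U))$.

**Entropy.** Choose instead $\sigma=\mathsf{poly}(\rho/\log N)$, small enough that $\sigma+|\mathsf H(D^\circ)-\mathsf H(D)|\le\rho/4$. For $T=\ln(N/\sigma^2)$,

$$\int_{-T}^TF_{D^\circ}(u)\,du=\mathbb E_{x\sim D^\circ}\ln\frac{D^\circ(x)+e^T}{D^\circ(x)+e^{-T}}=T+\mathsf H(D^\circ)\pm\sigma.$$

Apply Proposition 5.1 with $w=\pm\mathbf 1_{[-T,T]}$ and $\gamma=\rho/2$, once for each endpoint of the claimed interval widened by $\rho/4$. Split the secret between the two locks by XOR, and amplify as in Protocol 6.3.1. Here $\|w\|_1=2T$, so the cost is polynomial in $1/\rho$. □

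## 7 The Accuracy Threshold

We prove Theorem 1.3. We first construct random YES and NO instances on which every sublinear sampling algorithm has almost the same output entropy. We then turn a simulator into a cheating prover.

### 7.1 Instances with Matching Entropies

For every even $L$, there are probability measures $\mu_0,\mu_1$ on $[1/2,3/2]$, symmetric about 1, whose first $L$ moments agree and which satisfy

$$\mathbb E_{\mu_1}|\xi-1|-\mathbb E_{\mu_0}|\xi-1|=\Omega(1/L).$$

This is [CL11, Lemma 1], rescaled and combined with Bernstein's bound on polynomial approximation of $|t|$. Take $L=\Theta(\min\{1/\rho,\log^2N\})$ with a sufficiently small constant. Then $L=\omega(\log N)$.

In *world $b$*, draw $\Xi=(\xi_1,\dots,\xi_N)\sim\mu_b^N$ and set $D(x)=\xi_x/\sum_z\xi_z$. By Hoeffding's inequality, except with negligible probability,

$$\Delta(D,U)=\tfrac12\mathbb E_{\mu_b}|\xi-1|\pm O(N^{-1/3}).$$

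We can thus fix thresholds with gap at least $\rho$ such that, except with negligible probability, world 0 gives a YES instance and world 1 a NO instance. Subscripts below indicate the world.

We use the continuity of entropy: two distributions on $\ell$-bit strings at distance $\delta$ have entropies within $O(\delta\ell+\sqrt\delta)$.

**Lemma 7.1.** *Fix constants $\nu\in(0,1)$ and $A\ge1$. Let $Y$ be the output of an algorithm that draws at most $N^{1-\nu}$ samples from $D$ and outputs at most $N^A$ bits. For large $N$,*

$$|\mathsf H_0(Y\mid\Xi)-\mathsf H_1(Y\mid\Xi)|\le N^{-A}.$$

*The probability of any event about $Y$ also differs between the worlds by at most $N^{-A}$.*

*Proof.* Let $\lambda=4N^{-\nu}$. Generate the samples by taking $\mathrm{Poi}(\lambda\xi_x)$ copies of each $x$, in random order. This yields enough samples except with negligible probability.

Condition each count on being at most $d$, for a constant $d$ with $N(2\lambda)^{d+1}\le N^{-4A}$. This changes the quantities in the lemma by $o(N^{-A})$. The counts now have law

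$$p_\xi(j)=\frac{(\lambda\xi)^j/j!}{\sum_{i\le d}(\lambda\xi)^i/i!},\qquad0\le j\le d.$$

Fix all coordinates of $\Xi$ except one, and call that coordinate $\xi$. The law of $Y$ has the form $P_\xi(y)=\sum_jp_\xi(j)W(y\mid j)$, where $W\ge0$ does not depend on $\xi$.

Let $\xi$ range over the complex region $\Omega=\{1/4<|\xi|<2,\ |\arg\xi|<1/d\}$. There the denominator of $p_\xi(j)$ is $1+o(1)$. Hence $|\arg p_\xi(j)|\le\pi/3$ and $|p_\xi(j)|=\Theta(p_1(j))$, with constants that depend only on $d$. Nonnegative combinations preserve both facts, so $|\arg P_\xi(y)|\le\pi/3$ and $|P_\xi(y)|=\Theta(P_1(y))$ whenever $P_1(y)>0$.

It follows that $-\sum_yP_\xi(y)\ln P_\xi(y)$ is analytic on $\Omega$, with absolute value at most

$$O\Big(\sum_yP_1(y)\big(1+|\ln P_1(y)|\big)\Big)=O(N^A).$$

The region $\Omega$ is a fixed neighborhood of $[1/2,3/2]$. By Bernstein's theorem on analytic functions, a polynomial of degree $L$ approximates this entropy on the interval within $O(N^A)e^{-\Omega(L)}=N^{-\omega(1)}$. Its averages under $\mu_0$ and $\mu_1$ therefore differ by $N^{-\omega(1)}$.

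Switching the $N$ coordinates one at a time proves the first statement. The probability of an event is also analytic and bounded on $\Omega$, so the same argument proves the second. □

### 7.2 Proof of Theorem 1.3

Suppose $s+k\le N^{1-\nu}$ for a constant $\nu>0$ and infinitely many $N$. Write a view as $(R,a_1,\dots,a_r)$, where $R$ contains the verifier's samples and coins, and the $a_i$ are the prover's messages. Let $\tau_i$ be the transcript preceding $a_i$, which is determined by $(R,a_{<i})$. Both $r$ and the length of the view are polynomial in $N$, and we apply Lemma 7.1 with a sufficiently large constant $A$.

The *simulated* view has three properties in world 1.

1. **It accepts with probability at least $2/3-o(1)$.** This holds in world 0 by completeness and zero knowledge, and the lemma transfers it.

2. **Its $R$ is correctly distributed.** Let $\beta$ be a uniform bit. Let $R'$ be the simulated $R$ if $\beta=0$, and genuine samples and coins if $\beta=1$. By zero knowledge and continuity, $I_0(\beta;R'\mid\Xi)$ is negligible. This information is a signed sum of three entropies covered by the lemma, so $I_1(\beta;R'\mid\Xi)=o(1)$. By Pinsker's inequality, the simulated and genuine $R$ are $o(1)$-close, on average over $\Xi$.

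3. **It satisfies $\sum_iI_1(a_i;R\mid\tau_i,\Xi)=o(1)$.** In a real interaction on a fixed $D$, the message $a_i$ is independent of $R$ given $\tau_i$. By continuity, the corresponding sum for the simulated view in world 0 is negligible. It is a signed sum of $4r$ entropies, so the lemma transfers it.

Define a prover that knows $\Xi$ and draws $a_i$ from its simulated distribution given $(\tau_i,\Xi)$. First let it interact with a verifier whose $R$ has the simulated distribution. By the chain rule, the KL divergence of the simulated view from this interaction, averaged over $\Xi$, is exactly the sum in Property 3. So the two are $o(1)$-close. By Property 2, switching to a genuine $R$ costs another $o(1)$.

By Property 1, this prover is accepted in world 1 with probability at least $2/3-o(1)$. This contradicts soundness. □

## 8 Cheating Verifiers

### 8.1 The Lower Bound

Let $V^*$ run the honest verifier, using its auxiliary input $T\in[N]^s$ in place of samples. Its simulator defines a test on pairs $(T,Y)$: run the simulator with auxiliary input $T$ and samples $Y$, and output the verifier's decision on the resulting view.

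Let $D$ be a YES instance, let $D'$ be a NO instance, and let $Y\sim D^k$.

- If $T\sim D^s$, completeness implies that the test accepts with probability at least $2/3-o(1)$.
- If $T\sim(D')^s$, the honest prover for $D$ is a cheating prover for $D'$. Soundness implies that the test accepts with probability at most $1/3+o(1)$.

Zero knowledge applies in both cases, since the prover and the simulator hold the YES instance $D$. Computational soundness suffices, since the honest prover's samples can be hard-wired. We show that no such test exists if $s^2(s+k)\le cN^2$ for a small constant $c$.

**The instances.** By adding unused samples, assume $s\ge\log N$ and $\max\{s,\sqrt N\}\le k\le N$. For large $N$, this preserves $s^2k\le cN^2$.

Call each element *heavy* independently with probability $\pi=k/(100N)$, and define weight vectors $w,w'$. A heavy element has weight $1/k$ in both. Every other element has $w_x=1/N$, while $w'_x$ is $0$ or $2/N$ with equal probability.

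With probability $1-o(1)$, both total weights lie in $[0.98,1.02]$, the normalization $D$ of $w$ is $0.1$-close to uniform, and the normalization $D'$ of $w'$ is $0.4$-far from uniform.

**Indistinguishability.** Generate $Y$ from counts $\mathrm{Poi}(2kw_x)$. Generate $T$ from counts $\mathrm{Poi}(2sw_x)$ in the first case, and $\mathrm{Poi}(2sw'_x)$ in the second. This yields enough samples with probability $1-o(1)$. The pairs of counts are independent across elements.

Put $a=2s/N$, $b=2k/N$ and $\alpha=2s/k$. The laws $P_0,P_1$ of one pair of counts in the two cases satisfy

$$\begin{aligned}
P_0(i,j)&=(1-\pi)\,\mathrm{Poi}_a(i)\,\mathrm{Poi}_b(j)+\pi\,\mathrm{Poi}_\alpha(i)\,\mathrm{Poi}_2(j),\\
P_1(i,j)-P_0(i,j)&=(1-\pi)\,\delta_i\,\mathrm{Poi}_b(j),
\end{aligned}$$

where $\delta_i=\frac12\mathbf 1_{i=0}+\frac12\mathrm{Poi}_{2a}(i)-\mathrm{Poi}_a(i)$. We have $|\delta_0|,|\delta_1|\le a^2$, and $|\delta_i|\le(2a)^i/i!$ for $i\ge2$.

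Bound $P_0$ from below by its first term for $i\le1$, and by its second term for $i\ge2$. Since $\alpha\le2$ and $\sum_j\mathrm{Poi}_b(j)^2/\mathrm{Poi}_2(j)=e^{(b-2)^2/2}\le e^2$,

$$\chi^2(P_1\|P_0)\le O(a^3)+\frac{e^4}\pi\sum_{i\ge2}\frac{(4a^2/\alpha)^i}{i!}=O\Big(\frac{s^2k}{N^3}\Big).$$

Over all $N$ elements, the KL divergence is $O(c)$. The two distributions of $(T,Y)$ are thus within distance $O(\sqrt c)+o(1)$, a contradiction for small $c$. This proves Item 1 of Theorem 1.4. □

**Corollary 8.1.** *Some label-invariant problem has an honest-verifier statistical zero-knowledge proof with $O(\log^2N)$ samples, but requires $s+k=\Omega(\sqrt N)$ against cheating verifiers.*

*Proof.* Let the YES instances be the distributions that are uniform on half the domain, and let $U$ be the NO instance. As in the farness protocol of [CPS⁺26], the verifier sends $\log^2N$ samples from either $D$ or $U$, and the prover says which. On a YES instance, the answer is predictable up to negligible error. On $U$, it is a guess. Two repetitions give the first statement.

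For the second, apply the test above to a random YES instance $D$ and to $D'=U$. If $s+k=o(\sqrt N)$, all samples are distinct with probability $1-o(1)$. Conditioned on this, they form a uniform sequence of distinct elements in both cases, so the test cannot exist. □

### 8.2 A Matching Protocol

Call a property *efficiently decidable* if some $\mathsf{poly}(N)$-time algorithm $\mathsf{Check}$, given an explicit distribution, accepts when it is $\rho/3$-close to a YES instance and rejects when it is $\rho/3$-close to a NO instance.

One-way functions give statistically binding commitments [HILL99, Nao91], and auxiliary-input zero-knowledge proofs for NP with negligible soundness error [GMW91]. We also use the following tester.

**Theorem 8.2** ([DK16]; see also [BV15]). *For $N^{2/3}\le m\le N$, one can distinguish $Q=D$ from $\Delta(Q,D)\ge\rho/3$, with error $0.1$, using $s=O(N/(\rho^2\sqrt m))$ samples from $D$ and $k=O(m+s)$ samples from $Q$.*

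> **Protocol 8.2.1: Zero Knowledge Against Cheating Verifiers**
>
> 1. P: draw a list of $n=100k^2+\lceil7N/\rho^2\rceil$ samples, and commit to it.
> 2. V: send a uniform sequence of $k$ distinct positions.
> 3. P: abort if this message is malformed. Otherwise send the values at those positions, without opening the commitments.
> 4. P: prove in zero knowledge that the committed list has these values, and that $\mathsf{Check}$ accepts its empirical distribution $Q$.
> 5. V: accept if the proof is accepted, and the tester of Theorem 8.2 accepts the $k$ values against $s$ samples from $D$.

**Completeness.** By Hoeffding's inequality and a union bound over subsets of $[N]$, we have $\Delta(Q,D)\le\rho/3$ except with probability $2^{-N}$. The statement in Step 4 is then true. The revealed values are independent samples from $D$, so the tester accepts with probability at least $0.9$.

**Soundness.** Except with negligible probability, the commitment determines at most one list, and a false statement in Step 4 is rejected. So the prover must commit to a list that passes $\mathsf{Check}$, and must reveal its true entries. On a NO instance, such a list has $\Delta(Q,D)>\rho/3$. Its entries at the chosen positions are within distance $k^2/n\le0.01$ of independent samples from $Q$. The verifier accepts with probability at most $0.11+o(1)$.

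**Zero knowledge.** The simulator commits to a constant list, answers a well-formed query with $k$ fresh samples, and simulates Step 4.

To compare it with a real interaction, first replace Step 4 by its simulation. The openings of the commitments are now unused, so by hiding we may replace the committed list by the constant one. The queried positions are then independent of the prover's samples. The revealed values are therefore $k$ fresh samples, exactly as in the simulator. This proves Item 2 of Theorem 1.4. □
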